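# Self-Labeling Has a Critical Temperature: Error Amplification in Simple Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

How much damage can a model do by learning from its own answers? Simple bootstrap labels $n$ contexts in random order, each time conditioning on its earlier labels and sampling at inverse temperature $\beta>1$. Qiu et al. (2026) treat it as an approximation to coherence optimization that is justified near $\beta=1$. We study the worst factor by which it multiplies the base model's error, over all learning systems and all ground truths, and find a phase transition. With two answers per context, the factor is $\Theta(\sqrt{\log n})$ for $1<\beta\le2$ and at least a power of $n$ for every $\beta>2$. With $q$ answers, the transition occurs exactly where the Rényi entropy of order $\beta$ stops being concave, at $\beta=1+(4+o(1))/\ln^2q$. The factor is always sublinear, even for greedy decoding, and we determine its exponent asymptotically for large alphabets. By contrast, exact coherence optimization and fixed-order bootstrap have factor $\Theta(n)$ at every $\beta>1$.

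## 1 Introduction

A model that conditions on its own answers treats each mistake as evidence. At temperature one this does no harm on average, because sequential sampling reproduces the model's joint distribution. Self-improvement methods lower the temperature, and then the model's beliefs drift. How far can they go?

We answer this question for the learning systems of Qiu et al. (2026), assuming only their chain rule.

**The Problem (Error Amplification).** Suppose the base model, answering each context separately, has error rate $\varepsilon$. We seek the least $A_n$ such that simple bootstrap on $n$ contexts always has expected error at most $A_n\varepsilon$. The same number limits how far bootstrap can move from the base model's most likely answers, for better or worse.

**The Answer (A Critical Temperature).** There is a threshold $\beta_c(q)$, depending only on the number $q$ of answers per context, with $\beta_c(2)=2$.

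| Method | Worst-case amplification |
|---|---|
| Simple bootstrap, $\beta=1$ | $1$ |
| Simple bootstrap, $1<\beta<\beta_c(q)$ | $\Theta(\sqrt{\log n})$ |
| Simple bootstrap, $\beta_c(q)<\beta\le\infty$ | between $n^{\Omega(1)}$ and $n^{1-\Omega(1)}$ |
| Bootstrap in a fixed order, $\beta>1$ | $\Theta(n)$ |
| Softmax over coherence, $\beta>1$ | $\Theta(n)$ |

**The Mechanism (Rényi Entropy).** Beliefs can drift only as fast as the model's current uncertainty allows, and the right measure of that uncertainty is the Rényi entropy of order $\beta$. If this entropy is concave, self-labeling in random order cannot raise its average. If it is not, resolving a latent variable can create uncertainty. We construct systems in which this happens repeatedly and the gains compound.

**Contributions.**

1. We locate the transition for every alphabet size and prove matching $\sqrt{\log n}$ bounds for $1<\beta<\beta_c$ (Theorem 4.2).
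2. We prove a sublinear bound at every $\beta>1$, with an exponent that is asymptotically sharp for large alphabets (Theorem 4.3).
3. We obtain a bound on drift that can be evaluated without labels (Corollary 4.4).

## 2 Related Works

**Coherence Optimization and Sharpening.** Qiu et al. (2026) define learning systems and the softmax over coherence. Under a context-independence assumption, they bound its total variation distance from simple bootstrap by $O(|\beta-1|)$. Karan and Du (2025) and Tomihari and Sato (2026) analyze the gap between tempering a whole sequence and tempering each step. Yang et al. (2026) study failures of sequence-level tempering. Guarantees for self-training, such as those of Wei et al. (2021), use structural assumptions on the data. We know of no earlier sublinear bound on the error amplification of tempered self-labeling that holds for every joint distribution.

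**Sequential Decoding of Dependent Labels.** Simple bootstrap at $\beta=\infty$ is a greedy classifier chain with a random label order (Read et al., 2011). The joint mode and fixed-order greedy chains are known to have large worst-case Hamming regret (Dembczyński et al., 2012a,b). Proposition 3.3 is a version of those observations at general temperature, and serves only as a baseline. For masked diffusion, Lavenant and Zanella (2025) bound the error from decoding several positions at once, and Han (2026) shows that such steps can amplify rare events. Here decoding is sequential, so all drift comes from the temperature.

**Sources of the Techniques.** Ben-Bassat and Raviv (1978) showed that Rényi entropy is concave up to order two on a binary alphabet, and that at each order above one it fails to be concave on large alphabets. Our upper bounds use the change of measure of PAC-Bayesian analysis (McAllester, 1999) and the pseudospherical score (see Gneiting and Raftery, 2007). One lower bound quantifies the familiar movement of a self-trained boundary toward low density (Grandvalet and Bengio, 2004). The others are inspired by freezing in the random energy model (Derrida, 1981).

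## 3 Defining Error Amplification

### 3.1 The Self-Labeling Problem

There are $n\ge2$ contexts, each with labels $\{0,\dots,q-1\}$, where $q\ge2$. A deterministic policy is a string $x$ of $n$ labels.

A learning system predicts the label of a context from a multiset of labeled examples. Its chain rule says that the product of successive predictive probabilities does not depend on their order. This product is therefore a distribution $P$ on policies, and the predictions are its conditional marginals. Conversely, every $P$ defines a learning system, if we predict uniformly after an impossible set of examples. We thus identify a learning system with $P$. The *coherence* of $x$ is $\log_2P(x)$.

For a distribution $p$, let $p^{(\beta)}\propto p^\beta$, and let $p^{(\infty)}$ be uniform on the modes of $p$. The *softmax over coherence* is $P^{(\beta)}$. *Simple bootstrap* visits the contexts in uniformly random order and draws each label from $p^{(\beta)}$, where $p$ is that label's conditional law given the earlier labels.

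**Definition 3.1 (Error Amplification).** Given a ground truth $x^*$, let $\mathrm{err}(x)$ be the fraction of contexts with $x_i\ne x_i^*$. The *base error* is $\varepsilon=\mathbb E_{x\sim P}\,\mathrm{err}(x)$. The *amplification* of a method is the least $A$ such that its expected error is at most $A\varepsilon$ for all $P$ and $x^*$. We write $A_n=A_n(\beta,q)$ for the amplification of simple bootstrap.

At $\beta=1$ the output has law $P$, so $A_n=1$. From now on $\beta\in(1,\infty]$. Positive constants $c,C$ may depend on $\beta$ and $q$ and may change from line to line.

### 3.2 Two Linear Baselines

**Lemma 3.2 (Linear Bound).** Under $P^{(\beta)}$, and under bootstrap in any fixed order, the output differs from $x^*$ with probability at most $2n\varepsilon$.

*Proof.* We may assume $n\varepsilon<1/2$. Then $P(x^*)\ge1-n\varepsilon>1/2$, so $x^*$ is the mode of $P$ and selects the mode of every conditional along its path. Tempering does not lower the probability of a mode. ∎

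**Proposition 3.3 (The Linear Bound Is Attained).** Both methods in Lemma 3.2 have amplification $\Theta(n)$.

*Proof.* Let $x^*=0^n$ and $m=\lfloor n/2\rfloor$, and fix an integer $k>1/(1-1/\beta)$. Give mass $1/n$ to $x^\circ=0^m1^{n-m}$. Spread the rest uniformly over the binary strings with exactly $k$ ones, all in the first $m$ positions. Then $\varepsilon\le(k+1)/n$. We show that both methods return $x^\circ$ with probability tending to one.

For finite $\beta$, the odds of $x^\circ$ under $P^{(\beta)}$ are at least $n^{-\beta}\binom mk^{\beta-1}\to\infty$. For $\beta=\infty$, it is eventually the unique mode.

Now decode from left to right. Suppose only zeros have appeared and $d$ of the first $m$ positions remain. The conditional probability of a one is
$$p_d\le\min\Big\{\frac kd,\ n\binom{d-1}{k-1}\Big/\binom mk\Big\}\le\min\{k/d,\ Cd/n\}\le Cn^{-1/2}.$$
So a one appears in these $m$ positions with probability at most $\sum_d(2p_d)^\beta\le Cn^{-(\beta-1)/2}\ln n$. For $\beta=\infty$ this probability is eventually zero. ∎

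## 4 A Critical Temperature for Simple Bootstrap

### 4.1 Locating the Threshold

Put
$$\eta=1-1/\beta,\qquad F(p)=-\ln\|p\|_\beta .$$
Thus $F$ is $\eta$ times the Rényi entropy of order $\beta$.

**Lemma 4.1 (Concavity Threshold).** There is $\beta_c(q)\in(1,2]$ such that $F$ is concave on distributions over $q$ labels exactly when $\beta\le\beta_c(q)$. It is strongly concave when $\beta<\beta_c(q)$. Moreover, $\beta_c(2)=2$ and $\beta_c(q)=1+(4+o(1))/\ln^2q$.

*Proof.* For $\beta=\infty$, $F=-\ln\max p$ is not concave. Let $\beta<\infty$, let $p$ have full support, and put $\nu=p^{(\beta)}$. Write a tangent direction as $(p_yw_y)_y$, with $\sum_y p_yw_y=0$. In this direction,
$$-F''=(\beta-1)\mathbb E_\nu w^2-\beta(\mathbb E_\nu w)^2 .$$
The constraint says that $w\perp p/\nu$ in $L^2(\nu)$. Projecting the constant function onto this subspace shows that the maximum of $(\mathbb E_\nu w)^2/\mathbb E_\nu w^2$ is $1-1/\psi_\beta(p)$, where
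$$\psi_\beta(p)=\sum_yp_y^\beta\sum_yp_y^{2-\beta}=\mathbb E\cosh\big((\beta-1)(I-I')\big).$$
Here $I,I'$ are independent copies of $-\ln p_y$ with $y\sim p$. So the minimum of $-F''/\mathbb E_\nu w^2$ is $\beta/\psi_\beta(p)-1$, and $F$ is concave exactly when $\sup_p\psi_\beta(p)\le\beta$.

The ratio $(\psi_\beta-1)/(\beta-1)^2$ is nondecreasing in $\beta$. Also $\psi_2\le q$, while $\psi_\beta$ is unbounded for $\beta>2$. Hence concavity holds on an interval $(1,\beta_c]$ with $1+1/(q-1)\le\beta_c\le2$. For $\beta<\beta_c$ we get $\psi_\beta\le1+(\beta-1)^2/(\beta_c-1)<\beta$. Strong concavity follows because $\mathbb E_\nu w^2\ge\sum_y(p_yw_y)^2$ for $\beta\le2$.

Finally, $\Pr(I>\ln q+t)\le e^{-t}$. So when $\beta-1=O(\ln^{-2}q)$, expanding $\cosh$ gives $\psi_\beta-1=(\beta-1)^2(\operatorname{Var}I+O(1))$, uniformly in $p$. The same tail bound gives $\operatorname{Var}I\le(\frac12\ln q+\sqrt2)^2$. Putting mass $1/2$ on one label and spreading the rest evenly gives $\operatorname{Var}I=\frac14\ln^2(q-1)$. The asymptotic formula follows. ∎

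### 4.2 The Phase Transition

**Theorem 4.2 (Phase Transition).** Fix $q\ge2$ and $\beta\in(1,\infty]$.

1. If $\beta<\beta_c(q)$, or if $\beta=q=2$, then $A_n=\Theta(\sqrt{\ln n})$.
2. If $\beta=\beta_c(q)$, then $c\sqrt{\ln n}\le A_n\le C\ln n$.
3. If $\beta>\beta_c(q)$, then $A_n\ge cn^{c}$.

*Proof.* See Appendix A.2 for the upper bounds, Appendix B for the $\sqrt{\ln n}$ lower bound, and Appendix C.2 for part 3. ∎

### 4.3 The Exponent at Low Temperature

Random order gives some protection past the threshold. Define
$$z=(1-1/\beta)\ln q,\qquad\kappa=\frac z{1-e^{-z}}>1 .$$

**Theorem 4.3 (Amplification Exponent).** For all $\beta\in(1,\infty]$ and $q\ge2$,
$$A_n\le C(n\ln n)^{1-1/\kappa}.$$
If $z$ exceeds an absolute constant, then
$$A_n\ge c\,n^{1-1/(z-9\ln z)}.$$

*Proof.* See Appendices A.3 and C.3. ∎

For greedy binary labeling, $\kappa=2\ln2$, so $A_n=O(n^{0.279})$. For large $z$, the two bounds show that the exponent is $1-(1+o(1))/z$.

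On the system of Proposition 3.3, the error of simple bootstrap therefore tends to $0$, while the error of the softmax over coherence tends to $1/2$. The supposed approximation has a better worst-case guarantee than its target at every $\beta>1$.

**Corollary 4.4 (Label-Free Bound on Drift).** Let $\hat x_i$ be the base model's most likely label in context $i$, and let $U=\frac1n\sum_iP(x_i\ne\hat x_i)$. In expectation, simple bootstrap differs from $\hat x$ on at most a fraction $A_nU$ of contexts. If the truth is drawn from $P$, then $U$ is the Bayes error, and the worst-case ratio of bootstrap error to Bayes error lies in $[A_n-1,A_n+1]$.

*Proof.* The first claim is Definition 3.1 with $x^*=\hat x$. The triangle inequality then gives the upper bound on the ratio. For the lower bound, take any pair $(P,x^*)$. Replacing $x^*$ by an independent draw from $P$ changes the expected error by at most $\varepsilon$, and $U\le\varepsilon$. ∎

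## 5 Conclusion

Random-order self-labeling has an accuracy guarantee in every learning system. The guarantee passes from $\sqrt{\log n}$ to a power of $n$ at a temperature determined by the number of answers alone. For binary labels that temperature is $1/2$, and for large answer sets it approaches $1$.

### Limitations and Future Work

For $q\ge3$ we leave a gap between $\sqrt{\log n}$ and $\log n$ at the critical point. Past that point we do not find the exact exponent for fixed $\beta$ and $q$, and the lower bound in Theorem 4.3 needs very large $z$. All results are worst-case and assume an exact chain rule, so they do not predict typical language-model behavior. Proposition 3.3 concerns the softmax itself, which a short Gibbs run need not reach.

## Appendix A: Proofs of the Upper Bounds

### A.1 A Change of Measure

Draw contexts $i_1,i_2,\dots$ independently and uniformly. Let $p_t^i$ be the law of $x_i$ given the first $t$ labels, and label $i_{t+1}$ from the tempered version of $p_t^{i_{t+1}}$. A repeated context keeps its label, so this process implements simple bootstrap. We write $\mathbb E_i$ for the average over contexts. For a sequence $(f_t)$, we write $\bar f_t=\frac1t\sum_{s=0}^{t-1}f_s$, so that
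$$\bar f_{t+1}-\bar f_t=\frac{f_t-\bar f_t}{t+1}.\tag{1}$$

Let $\ell_i(p)=1-p(x_i^*)$ and $T=\lceil2n\ln n\rceil$. With probability at least $1-1/n$, every context is drawn by time $T$. Applying Lemma 3.2 conditionally on the sequence of draws gives
$$\mathbb E\,\mathrm{err}(\text{output})\le\mathbb E\,\mathbb E_i\ell_i(p_T^i)+2\varepsilon .\tag{2}$$

Put $u(p)=1-\max p\le\ell_i(p)$. Since $\max p\le\|p\|_\beta\le(\max p)^\eta$ and $\|p\|_\beta\ge q^{-\eta}$,
$$\eta u\le F\le qu,\qquad0\le F\le z.\tag{3}$$

For $\omega\in\{0,1\}$ define $g_\omega(p)(y)=e^{-\omega F(p)}p^{(\beta)}(y)/p(y)$, with value $0$ where $p(y)=0$. Direct calculation gives $g_1(p)(y)=p^{(\beta)}(y)^\eta\le1$. Finally, let $V_t=\sum_{s<t}F(p_s^{i_{s+1}})$.

**Lemma A.1 (Present Beliefs Against Past Beliefs).** Let $E$ be an event of positive probability determined by the first $t$ steps. Then
$$\sum_{s<t}\mathbb E\big[1-\mathbb E_i\langle p_t^i,g_\omega(p_s^i)\rangle\,\big|\,E\big]\le\omega\,\mathbb E[V_t\mid E]+\ln\frac1{\Pr(E)}.$$

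*Proof.* Draw $X$ from $P$ conditioned on the first $t$ labels. The tuple $(X,i_1,\dots,i_t)$ determines those labels, and its law is
$$P(x)\,n^{-t}\prod_{s<t}g_0(p_s^{i_{s+1}})(x_{i_{s+1}}).$$
Put $N_s=\mathbb E_i\,g_\omega(p_s^i)(X_i)$. This is a function of $(X,i_1,\dots,i_s)$ and is almost surely positive. Multiplying the law above by $e^{-\omega V_t}/\prod_sN_s$ gives
$$P(x)\prod_{s<t}\frac{g_\omega(p_s^{i_{s+1}})(x_{i_{s+1}})}{nN_s}.$$
Summing over $i_t,\dots,i_1,x$ in that order shows that $\mathbb E[e^{-\omega V_t}/\prod_sN_s]\le1$. The expectation given $E$ is then at most $1/\Pr(E)$. Apply Jensen's inequality, use $-\ln N_s\ge1-N_s$, and average over $X$ given the first $t$ steps. ∎

### A.2 The Concave Case

Let $\beta\le\beta_c$. Then $\nabla F=-g_0$ is continuous on the closed simplex, and $\langle p,g_0(p)\rangle=1$. The Bregman divergence of $-F$ is therefore
$$B(p',p)=F(p)-F(p')+1-\langle p',g_0(p)\rangle\ge0 .$$
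Set $f_t=\mathbb E\,\mathbb E_iF(p_t^i)$ and $b_t=\frac1t\sum_{s<t}\mathbb E\,\mathbb E_iB(p_t^i,p_s^i)$. Lemma A.1, with $\omega=0$ and no conditioning, gives $0\le b_t\le\bar f_t-f_t$. By (1) and (3),
$$f_t,\ \bar f_t,\ b_t\le f_0\le q\varepsilon,\qquad\sum_{t\ge1}\frac{b_t}{t+1}\le f_0 .\tag{4}$$

Let $\phi_i(p)$ be $3\ell_i(p)-1$ clipped to $[0,1]$. Then $\phi_i\le3\ell_i$. Also $\ell_i\le\phi_i+2u$: if $\ell_i<2/3$, then either $\ell_i=u$ or $u>1/3$. We claim that
$$|\phi_i(p')-\phi_i(p)|\le C\big[\lambda(F(p)+F(p'))+B(p',p)/\lambda\big]\tag{5}$$
holds for $\lambda=1$, and for all $\lambda\in(0,1]$ in case 1 of Theorem 4.2.

At two distinct point masses, $B=1$. By continuity, there is $\delta\in(0,1/3)$ such that $B(p',p)\ge1/2$ whenever $u(p),u(p')\le\delta$ and the modes differ. This proves (5) for such pairs. If $u(p),u(p')\le\delta$ and the modes agree, the left side vanishes.

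For all other pairs $F(p)+F(p')\ge\eta\delta$, which settles $\lambda=1$. Since $|x|\le\lambda+x^2/\lambda$, general $\lambda$ follows from
$$B(p',p)\ge c\,(\phi_i(p')-\phi_i(p))^2 .$$
For $\beta<\beta_c$ this holds by strong concavity. For $\beta=q=2$, write $p=(x,1-x)$. Then $-F''=4x(1-x)/\|p\|_2^4$ is bounded below on $[1/3,2/3]$, the interval on which $\phi_i$ varies, and integrating twice gives the bound.

Let $\varphi_t=\mathbb E\,\mathbb E_i\phi_i(p_t^i)$. Averaging (5) gives $\varphi_t-\bar\varphi_t\le C(\lambda f_0+b_t/\lambda)$. By (1) and (4),
$$\varphi_T\le3\varepsilon+C\varepsilon(\lambda\ln T+1/\lambda).$$
Take $\lambda=(\ln T)^{-1/2}$ in case 1 and $\lambda=1$ in case 2. Since $\mathbb E\,\mathbb E_i\ell_i(p_T^i)\le\varphi_T+2f_T/\eta$, inequality (2) completes the proof. ∎

### A.3 All Temperatures

Let $d(p',p)=1-\langle p',g_1(p)\rangle$. Hölder's inequality gives $d(p',p)\ge1-\|p'\|_\beta=1-e^{-F(p')}$. Since $F\le z$,
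$$F(p')\le\kappa\,d(p',p).\tag{6}$$
If $y$ is a mode of $p$, every other label has tempered probability at most $1/2$, so $d(p',p)\ge(1-2^{-\eta})(1-p'(y))$. The total variation distance between $p'$ and $p$ is at most $1-p'(y)+u(p)$. Hence
$$\ell_i(p')-\ell_i(p)\le C\big(d(p',p)+F(p)\big).\tag{7}$$

**Early steps.** Let $t_0=\lceil T^{1-1/\kappa}\rceil$ and $E=\{V_{t_0}\le1\}$. We compare with the process that samples at temperature one. There $p_s^i$ is a martingale, so $\mathbb E_i\ell_i(p_s^i)$ has mean $\varepsilon$ and $V_{t_0}$ has mean at most $qt_0\varepsilon$.

Since $g_0\le e^F$, the likelihood ratio of our process to that one is at most $e^{V_t}$. Stopping when $V$ first exceeds $1$ and using Markov's inequality gives
$$\Pr(E^c)\le e^{1+z}qt_0\varepsilon .$$
If the right side exceeds $1/2$, the theorem is trivial, because errors are at most $1$. Otherwise, the first $t_0$ steps conditioned on $E$ have likelihood ratio at most $2e$.

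Let $f_t$ and $\varepsilon_t$ now denote the means of $\mathbb E_iF(p_t^i)$ and $\mathbb E_i\ell_i(p_t^i)$ given $E$. We obtain $f_s,\varepsilon_s\le C\varepsilon$ for $s\le t_0$, and $\mathbb E[V_{t_0}\mid E]+\ln(1/\Pr E)\le Ct_0\varepsilon$.

**Later steps.** For $t\ge t_0$ put $H_t=Ct_0\varepsilon+\sum_{t_0\le s<t}f_s$, with $C$ large. Contexts drawn after $t_0$ remain independent and uniform given $E$. So Lemma A.1 with $\omega=1$ gives
$$\sum_{s<t}\mathbb E[\mathbb E_id(p_t^i,p_s^i)\mid E]\le H_t .$$
By (6), $tf_t\le\kappa H_t$. Thus $H_{t+1}\le(1+\kappa/t)H_t\le(1+1/t)^\kappa H_t$, and $H_t\le Ct_0\varepsilon(t/t_0)^\kappa$.

By (7), $\varepsilon_t-\bar\varepsilon_t\le CH_t/t$. Summing (1) and using $\kappa>1$ gives $\varepsilon_T\le C\varepsilon(T/t_0)^{\kappa-1}\le C\varepsilon T^{1-1/\kappa}$. Adding $\Pr(E^c)$ and applying (2) proves the upper bound in Theorem 4.3. ∎

## Appendix B: The Square-Root Lower Bound

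All our lower bounds use random instances whose contexts carry i.i.d. features. The learning system knows these features. By exchangeability, the expected error averaged over instances is unchanged if we visit contexts in the order $1,\dots,n$. The next context's features are then independent of the past. Also, $A_n$ is at least the ratio of the average bootstrap error to the average base error.

**The system.** Let $L$ be large. Context $t$ has a position $R_t\sim\mathcal N(0,L^2)$. Let $\mathrm{sig}(x)=1/(1+e^{-x})$, let $Z$ be an independent variable with this distribution function, and let $\Phi$ be the standard normal distribution function. Taylor expansion gives
$$G_\beta(\tau):=\Pr(R+Z/\beta\le\tau)=\Phi(\tau/L)+\frac{\pi^2\Phi''(\tau/L)}{6\beta^2L^2}+O(L^{-3}).$$
So on $[L/2,3L]$ we have $G_\beta-G_1\ge c_0/L^2$ for some $c_0>0$. On the same interval, $c/L\le G_1'\le1/L$.

Put $\Delta=c_0/(5L)$, $N=\lceil L/\Delta\rceil$, $\tau_j=L+j\Delta$ and $m_j=G_1(\tau_j)$. For $-1\le j\le N$,
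$$\frac c{L^2}\le m_{j+1}-m_j\le\frac{c_0}{5L^2},\qquad G_\beta(\tau_{j-1})\ge m_{j+1}+\frac{3c_0}{5L^2}.\tag{8}$$

To define $P$, draw $J\in\{0,\dots,N\}$ with weights proportional to $2^{-j}$. Then label each context independently, with $1$ having probability $\mathrm{sig}(\tau_J-R_t)$ and $0$ otherwise. The truth is $\mathbf 1\{R_t\le L\}$. The average base error is at most $(\mathbb E|Z|+\Delta\mathbb EJ)/L\le C/L$.

Generate bootstrap's label at step $t$ as the indicator that $Z_t/\beta$ is below the predictive log-odds, with independent copies $Z_t$ of $Z$. Let $K_t$ count the ones so far. By Hoeffding's inequality, with probability $1-o(1)$ the sums
$$\sum_{s\le t}\mathrm{sig}(\tau_j-R_s)\quad\text{and}\quad\sum_{s\le t}\mathbf 1\{R_s+Z_s/\beta\le\tau_j\}$$
are within $tL^{-3}$ of their means for all $t\ge L^8$ and $-1\le j\le N$. We work on this event.

**Many ones raise the threshold.** Suppose $t\ge L^8$ and $K_t\ge tm_{j+1}$, where $0\le j\le N$. For $k<j$, the posterior weights of $J$ satisfy
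$$\ln\frac{W_{k+1}}{W_k}\ge-\ln2+\Delta\Big(K_t-\sum_{s\le t}\mathrm{sig}(\tau_j-R_s)\Big)\ge\ln3 .$$
Let $W'$ be the posterior after a further label $0$ at context $t+1$. Its corresponding ratios are at least $3e^{-\Delta}\ge2$, so $\mathbb E_{W'}J\ge j-1$. The predictive log-odds are therefore
$$\ln\mathbb E_{W'}e^{\tau_J-R_{t+1}}\ge\tau_{j-1}-R_{t+1}.\tag{9}$$

**A higher threshold produces more ones.** We show by induction on $j\le N$ that $K_t\ge tm_{j+1}$ for all $t\ge t_j:=2^jL^8$. The log-odds are always at least $\tau_0-R_t$, which gives the case $j=0$. If the claim holds for $j$, then (8) and (9) give, for $t\ge2t_j$,
$$K_t\ge t_jm_{j+1}+(t-t_j)\Big(m_{j+1}+\frac{3c_0}{5L^2}\Big)-\frac{2t}{L^3}\ge tm_{j+2}.$$

After time $t_N$, by (9), every context with $L<R_t<3L/2$ and $|Z_t|\le L/4$ is labeled incorrectly. So the average error is at least $c$ when $n\ge2t_N=e^{O(L^2)}$. Taking $L$ to be a small multiple of $\sqrt{\ln n}$ gives $A_n\ge c\sqrt{\ln n}$ for every $\beta>1$. ∎

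## Appendix C: Polynomial Lower Bounds

### C.1 Relay Systems

We build a sequence of personas, each of which produces labels that its successor explains better.

Fix $a,D>1$, $\rho,\alpha\in(0,1)$ and an integer $h$. Let $K$ and $m$ be large. Each context independently receives three features:

- a *region* $k\in\{1-h,\dots,m\}$, with probability $r_k\propto a^k$;
- an independent *kind*, which is *marker* with probability $\alpha$;
- $M_k$ independent Bernoulli($\rho$) bits, one for each *codeword* of its region.

To define $P$, draw a *persona* $J\in\{1,\dots,m+1\}$ with weights proportional to $a^{-2j}$, and independently draw one uniform codeword per region. Labels are conditionally independent. The law of a label depends on its kind, its *age* $J-k$, and the bit $\xi$ of the chosen codeword. This law is the point mass $\delta_0$ at ages at most $0$, and it is the same at all ages from $h$ on. At positive ages, markers have law $\frac14\delta_0+\frac34\delta_1$. The truth is $0^n$.

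Let $W_j$ be the posterior weight of persona $j$, and call $j$ *dead* once $W_j=0$. Each persona's likelihood factors over regions. Put $T_j=KD^j/r_1$ for integers $j$. Rounding times to integers affects only constants.

**Lemma C.1 (Relay).** Suppose that for each $1\le j\le m$, the probability that all earlier personas are dead at $T_{j-1}$ while $j$ is alive at $T_j$ is at most $Ce^{-cr_jT_j}$, with $c,C$ independent of $j,m,K$. Then $A_n\ge c'n^{\ln a/\ln(aD)}$.

*Proof.* Since $r_jT_j\ge KD^j$, we can fix $K$ so that these probabilities sum to at most $1/2$. With probability at least $1/2$, only persona $m+1$ is alive at $T_m$. Each later marker is then labeled $1$ with probability at least $3/4$. So the average error is at least $c$ if $n\ge2T_m$.

The average base error is at most $\sum_j\Pr(J=j)\sum_{k<j}r_k\le Ca^{-m}$. As $T_m=\Theta((aD)^m)$, choosing the largest $m$ with $2T_m\le n$ proves the claim. ∎

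Fix $w\in(0,3/4]$, with $w=3/4$ if $\beta=\infty$. Suppose $j$ is alive and all earlier personas are dead. Call a step *contested* if later personas have total weight above $w$.

At a contested step, a marker in region $j$ has predictive probability above $3w/4$ for label $1$, and that label kills $j$. So a contested step kills $j$ with probability at least $cr_j$. At an uncontested step, $\ln(W_{j+1}/W_j)\le\ln3$.

**Lemma C.2 (Takeover).** Fix $c,C>0$ and $0<\gamma<g$. Let $\zeta$ be a stopping time and let $r\in(0,1]$. Let $\Lambda_t$ be adapted, with increments that are bounded by $C$ in absolute value and are nonzero with conditional probability at most $Cr$. Suppose that at each $t<\zeta$, one of the following holds:

- (a) $\Lambda_t\le C$, and the next increment has conditional mean at least $gr$;
- (b) $\zeta=t+1$ with conditional probability at least $cr$.

Then $\Pr(\zeta>T,\ \Lambda_0\ge-\gamma rT-C)\le C'e^{-c'rT}$, where $c',C'>0$ depend only on $c,C,\gamma,g$.

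*Proof.* Choose $\gamma<g''<g'<g$, a small $\lambda>0$, and then a small $b>0$. Set $Q_t=\mathbf 1\{t<\zeta\}(b+e^{-\lambda\Lambda_t})$.

In case (a), $e^{-\lambda(\Lambda_{t+1}-\Lambda_t)}$ has conditional mean at most $1-\lambda g'r$, and $e^{-\lambda\Lambda_t}\ge(g''/g')Q_t$. In case (b), $Q_{t+1}$ has conditional mean at most $Q_t\big(1-cr+Cr(e^{\lambda C}-1)\big)$. In both cases the conditional mean of $Q_{t+1}$ is at most $(1-\lambda g''r)Q_t$. Hence
$$b\Pr(\zeta>T\mid\Lambda_0)\le(b+e^{-\lambda\Lambda_0})e^{-\lambda g''rT},$$
and the claim follows from $g''>\gamma$. ∎

### C.2 Every $\beta>\beta_c$

**A profitable cycle.** Since $F$ is continuous and not concave, there are full-support laws $v^0,v^1$ whose midpoint $v$ satisfies $\frac12(F(v^0)+F(v^1))>F(v)$. For $\beta=\infty$, take $v^0(0)=0.6$ and $v^1(0)=0.8$.

Define the gain $\Gamma(p,p')=\sum_yp^{(\beta)}(y)\ln(p'(y)/p(y))$. For finite $\beta$, the identity $\ln p=\beta^{-1}\ln p^{(\beta)}-F(p)$ gives
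$$\Gamma(p,p')=F(p)-F(p')-\beta^{-1}\mathrm{KL}\big(p^{(\beta)}\,\|\,p'^{(\beta)}\big).\tag{10}$$
For $\beta=\infty$, (10) holds without its last term when both laws have unique mode $0$.

Let $p_0=\delta_0$, and let $p_1$ have full support with $p_1(0)$ close to $1$. Let $p_1,\dots,p_L$ be equally spaced from $p_1$ to $v$. For $\xi\in\{0,1\}$, let $p^\xi_{L+1},\dots,p^\xi_{2L}$ be equally spaced from $v^\xi$ back to $p_1$. Write $p_l^\xi=p_l$ for $l\le L$. Along these two segments each divergence in (10) is $O(L^{-2})$. So for a fair bit $\xi$,
$$\Gamma_*:=\sum_{0\le l<2L,\ l\ne L}\mathbb E\,\Gamma(p_l^\xi,p_{l+1}^\xi)=\ln p_1(0)+\mathbb EF(v^\xi)-F(v)-O(1/L).$$
Fix $p_1$, and then $L$, so that $\Gamma_*>0$.

**The system.** Take $h=2L$ and $\rho=1/2$. Besides markers there are two kinds.

- *Workers* have probability $1-2\alpha$. Their law at age $l\in[0,2L]$ is $p_l^\xi$.
- *Keys* have probability $\alpha$. Their law is uniform on $\{0,1\}$ at ages $1,\dots,L$, and is $\delta_\xi$ afterwards.

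Set $M_k=\lceil\exp(C_1r_kT_{k+L})\rceil$ with $C_1=2\ln(2q)+1$, and put $C_2=(4C_1+2)/\alpha$. Each of the next two properties fails with probability at most $C\exp(-cr_kT_{k+L})$.

*(i) Up to time $T_{k+L}$, region $k$ has at least half the likelihood at age $L+1$ that it has at age $L$, whatever the labels.*

By Chernoff's bound, we may assume the region has $N\le2r_kT_{k+L}$ contexts by that time. Fix their kinds and a label sequence that is possible at age $L$. The likelihood ratio is an average of $M_k$ independent variables with mean $1$ and values in $[0,2^N]$. Chebyshev's inequality and a union bound over label sequences give failure probability at most $4(2q)^N/M_k$. Earlier times follow by summing out labels.

*(ii) By time $C_2T_{k+L}$, every two codewords of region $k$ have differed at a key.*

The failure probability is at most $M_k^2\exp(-\alpha r_kC_2T_{k+L}/2)$.

**The takeover.** Fix $j$ and put $S=C_2T_{j-1}$. Suppose that at time $S$ earlier personas are dead, $j$ is alive, and (ii) holds for all regions with $L<j-k<2L$. Each such region then has exactly one codeword consistent with its keys. This codeword is the same for personas $j$ and $j+1$, and we use its bits $\xi$. Its bits at future contexts are fair and independent of the past.

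Define $Y_s$ according to the age $l$ of context $s$ under persona $j$.

- If $l=0$, let $Y_s$ be the log-probability of label $0$ at age $1$.
- For a worker with $1\le l<2L$, $l\ne L$, and label $y$, let $Y_s=\ln(p_{l+1}^\xi(y)/p_l^\xi(y))$.
- Otherwise let $Y_s=0$.

Let $\zeta$ be the first time from $S$ on when $j$ dies or the realized likelihood ratio in region $j-L$ falls below $1/2$. For $S\le t<\zeta$,
$$\Lambda_t:=-\ln(2a^2)+\sum_{s\le t}Y_s\le\ln(W_{j+1}/W_j).$$
The $Y_s$ are bounded, and they vanish outside regions of total probability at most $2Lr_j$. By Chernoff's bound, $\Lambda_S\ge-C_3r_jS-C$ except with probability $e^{-cr_jS}$, where $C_3$ does not depend on $D$.

At an uncontested step, each worker in the second case above has predictive law within total variation $w$ of $p_l^\xi$. For finite $\beta$, its tempered law therefore tends to that of $p_l^\xi$ as $w\to0$. For $\beta=\infty$, every worker law gives label $0$ probability above $1/2$, so the tempered laws agree exactly. The next increment thus has conditional mean at least
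$$r_j\Big[(1-2\alpha)\sum_{l\ne L}a^{-l}\,\mathbb E\,\Gamma(p_l^\xi,p_{l+1}^\xi)-\alpha\ln8-o_w(1)\Big],$$
where the last term is absent for $\beta=\infty$. Choose $\alpha$, $a-1$ and, for finite $\beta$, $w$ so small that this is at least $r_j\Gamma_*/2$. Then choose $D$ so that $(D-C_2)\Gamma_*/4\ge C_2C_3$.

Apply Lemma C.2 on $[S,T_j]$ with $r=r_j$, $g=\Gamma_*/2$ and $\gamma=\Gamma_*/4$. Uncontested steps satisfy (a), and contested steps satisfy (b). Under (i) for region $j-L$, the event $\zeta\le T_j$ means that $j$ has died. So Lemma C.1 applies and proves part 3 of Theorem 4.2. ∎

### C.3 Large Alphabets

Let $z$ be large, and set
$$h=2,\quad w=\tfrac34,\quad\rho=z^{-3},\quad\alpha=\rho^2,\quad D=1+z^{-2},\quad a=1+\frac{z-9\ln z}{z^2}.$$
Let $\mu$ put mass $2ze^{-z}$ on label $1$ and spread the rest evenly over $\{2,\dots,q-1\}$. Every context that is not a marker is a worker. At age $1$, a worker has law $\delta_0$ if $\xi=0$ and $\mu$ if $\xi=1$. At later ages its law is
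$$\nu=(1-2\alpha)\delta_0+\alpha\delta_1+\alpha\mu .$$
Take $M_k=\lceil\exp((1+3\rho)\rho r_kT_k)\rceil$.

Every predictive law for a worker is a mixture of $\delta_0$, $\delta_1$ and $\mu$. So the tempered odds of labels above $1$ against label $1$ are at most $\big((q-2)^{-\eta}/\mu(1)\big)^\beta\le1/z$. Conditional on the past, the worker's features, and its label $y$ being nonzero,
$$\mathbb E\ln\frac{\nu(y)}{\mu(y)}\ge\ln\alpha+(1-1/z)(z-\ln2z)\ge z-7\ln z-2 .\tag{11}$$

Fix $j$, and put $r=r_{j-1}$ and $S=(1+6\rho)T_{j-1}$. Each of the next two properties fails with probability at most $Ce^{-cr_jT_j}$.

*(i) Some codeword of region $j$ has only zero bits up to time $T_j$.* By Chernoff's bound, we may assume that the region has $N\le(1+\rho)r_jT_j$ contexts by then. The expected number of such codewords is $M_j(1-\rho)^N\ge e^{\rho^2r_jT_j/2}$, and codewords are independent.

*(ii) By time $S$, every two codewords of region $j-1$ have differed at a worker.* The failure probability is at most $M_{j-1}^2e^{-2\rho(1-2\rho)rS}$.

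For a worker of region $j-1$, let $Y_s=\ln(\nu(y)/\mu(y))$ if its label $y$ is nonzero, and $Y_s=\ln(1-2\alpha)$ otherwise. For a marker of region $j$, let $Y_s=-\ln4$. For other contexts, let $Y_s=0$.

Suppose earlier personas are dead and (ii) holds. Let $\zeta$ be the first time from $S$ on when $j$ is dead or region $j$ has no all-zero codeword left. For $S\le t<\zeta$, exactly one codeword of region $j-1$ is consistent with persona $j$. Therefore
$$\Lambda_t:=\ln\frac{M_{j-1}}{a^2M_j}+\sum_{s\le t}Y_s\le\ln(W_{j+1}/W_j).$$

**The initial deficit.** By (11), each $Y_s$ has conditional mean at least $-6\alpha r$. It is bounded, and it is nonzero with probability at most $Cr$. So for a small fixed $\lambda>0$, $e^{-\lambda Y_s}$ has conditional mean at most $e^{6.5\lambda\alpha r}$. By Markov's inequality, $\sum_{s\le S}Y_s\ge-7\alpha rS$ except with probability $e^{-crS}$.

Also $\ln(M_j/M_{j-1})\le(1+3\rho)(aD-1)\rho rT_{j-1}+1$ and $T_j-S=z^{-2}(1-6/z)T_{j-1}$. For large $z$ these bounds give
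$$\Lambda_S\ge-\rho(z-9\ln z+10)\,r\,(T_j-S)-C .$$

**The drift.** After $S$, the consistent codeword has bit $1$ at each new worker of region $j-1$ with probability $\rho$. A label $0$ there kills $j$, so we may redefine $Y_s=z$ for that outcome without changing $\Lambda$ before $\zeta$. By (11), each increment now has conditional mean at least
$$\rho(1-\alpha)r(z-7\ln z-2)-6\alpha r\ge\rho(z-8\ln z)\,r .$$

For large $z$, Lemma C.2 applies on $[S,T_j]$ with $g=\rho(z-8\ln z)$ and $\gamma=\rho(z-9\ln z+10)$. Together with (i), it verifies the hypothesis of Lemma C.1. Finally, $\ln a/\ln D\ge z-9\ln z-\frac12$, so
$$\frac{\ln a}{\ln(aD)}\ge1-\frac1{z-9\ln z}.$$
This proves the lower bound in Theorem 4.3. ∎
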